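\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Mat}{Mat}

\begin{document}
\title{List Decoding of Hyperderivative Reed-Solomon Codes\\ of Arbitrary Order over Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
List decoding asks for all codewords near a received word, and the Singleton bound limits the radius at which this can be done efficiently. In this paper, we reach this radius, up to any fixed fraction $\eps$ of the length, for every Hyperderivative Reed-Solomon (HRS) code over a prime field under the NRT metric. For fixed $\eps$ the algorithm runs in deterministic polynomial time, whatever the order $s$, the dimension and the $r$ evaluation points, and the list size is polynomial in $r$ alone. The same holds over any finite field of characteristic $p$ provided that $r=O(p)$. The best previous decoder requires dimension $O(p)$, which at full length and constant rate forces $s$ to be bounded. We combine that decoder with a new reduction, valid over every finite field, from arbitrary order to an order bounded in terms of $\eps$. For $\lceil 2/\eps\rceil^2\le s\le p$, the problem reduces to list decoding ordinary Reed-Solomon codes.
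\end{abstract}

\section{Introduction}

Throughout, $\F_q$ is the field with $q$ elements and $p$ is its characteristic. A code of minimum distance $d$ allows the transmitted codeword to be recovered uniquely from any error of weight less than $d/2$. A list decoder works at a larger radius and returns every codeword within that radius of the received word. For a code of length $n$ and dimension $t$, the goal is to approach the Singleton bound $n-t+1$, because lists become exponentially large once it is exceeded by a constant fraction of $n$. The model case is the following family under the Hamming metric.

\begin{definition}
For a set $\cA=\{\alpha_1,\dots,\alpha_r\}\subseteq\F_q$ of $r$ points, the Reed-Solomon (RS) code of dimension $t\le r$ consists of the vectors $(f(\alpha_1),\dots,f(\alpha_r))$ with $f\in\F_q[X]$ and $\deg f\le t-1$.
\end{definition}

RS codes are decoded up to half the distance by the Welch-Berlekamp algorithm~\cite{WB} and up to the Johnson radius by the Guruswami-Sudan algorithm~\cite{GS}. Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCPZZ} recently reached the Singleton bound, up to any fixed fraction of the length, in large characteristic; see also~\cite{HKS,Jer}. In fixed characteristic this is impossible in general~\cite{AGG}.

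The Niederreiter-Rosenbloom-Tsfasman (NRT) metric~\cite{Nied,RT} on $s\times r$ matrices counts an entry as correct only if it and all entries above it are correct. Its counterpart of the RS code is the Hyperderivative Reed-Solomon (HRS) code of order $s$, which records $s$ Taylor coefficients of $f$ at each of $r$ points. It has length $n=rs$ and meets the Singleton bound as soon as $q\ge r$, however large $s$ is. Thus HRS codes are MDS codes whose length and dimension can far exceed the field size. This property underlies their use for uniform point distributions~\cite{Skr} and for parallel fading channels~\cite{GV}.

Gu and Zhang~\cite{GZ} gave a Welch-Berlekamp algorithm for HRS codes which corrects errors of NRT weight up to $(n-t)/2$. A Sudan-type list decoder goes back to Nielsen~\cite{Niel}. The strongest known result is due to Lei, Gu and Zhang~\cite{LGZ}, who decode up to radius $n-t-\eps n$ in polynomial time when $t\le\kappa p$, for fixed $\eps$ and $\kappa$. The exponents in their bounds on time and list size grow linearly with $\kappa$. For a full-length code of constant rate over $\F_p$, this gives polynomial time only for bounded $s$. At $r=s=p$ the time bound is no better than guessing the position of the first error in each column. The same obstacle appears for multiplicity codes, which are the same codes with whole columns as symbols. The decoders of~\cite{GW,Kop} that approach the Singleton bound assume $t\le p$ or bounded $s$, and the constant list sizes of~\cite{KRSW} for larger degrees hold for a small fraction of errors.

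In this paper we remove the restriction on the dimension. Fix $0<\eps<1$.
\begin{enumerate}
\item Every HRS code with $r=O(p)$, and in particular \emph{every HRS code over a prime field}, can be list decoded up to NRT radius $n-t+1-\eps n$ in deterministic polynomial time. There is no condition on $s$, on $t$ or on the choice of points. The list size is bounded by a polynomial in $r$ that does not depend on $s$ or $q$ (Theorem~\ref{thm:main}).
\item Over every finite field and for every $r$, this decoding problem reduces to the same problem for order at most $\lceil4/\eps\rceil^3$, with $\eps/8$ in place of $\eps$ (Theorem~\ref{thm:reduction}). For $\lceil2/\eps\rceil^2\le s\le p$ it reduces to list decoding RS codes (Theorem~\ref{thm:descent}), and for $s=p$ there is also a reduction in the other direction (Lemma~\ref{lem:lift}).
\end{enumerate}
The first statement follows from the second together with the decoder of~\cite{LGZ}, which we use only for bounded order. The examples of~\cite{AGG} show that the condition on $r$ cannot simply be dropped, and that the list size cannot be bounded by a constant (Corollary~\ref{cor:lower}).

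Our algorithm starts from the linear differential equation of Guruswami and Wang~\cite{GW}, which is used for the NRT metric in~\cite{LGZ}. When $t$ is much larger than $p$, its solution space is too large to search. As Kopparty, Ron-Zewi, Saraf and Wootters~\cite{KRSW} observed, this space still has few generators over $\F_q[X^p]$. The new step, which we call Frobenius descent, uses these generators to map the space to a code about $p$ times shorter. There is one such map for each residue modulo $p$. On average over the residues, the agreement with the received word is divided by exactly $p$, and the degree by nearly $p$. So some residue keeps a constant gap to the Singleton bound, and decoding the shorter code removes a generator. The degree estimate uses a Wronskian count in the style of Guruswami and Kopparty~\cite{GK}. The averaging is suggested by the description of the degree of a parabolic bundle as an average of ordinary degrees~\cite{MY}.

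Section 2 fixes notation and describes the solution spaces. Section 3 presents the descent algorithm. Section 4 extends it to all orders and proves the main theorem.

\section{Preliminaries and Notation}

\subsection{Hyperderivatives}

We write $\cP(k)$ for the polynomials over $\F_q$ of degree at most $k$, with $\deg0=-\infty$. The hyperderivatives of $f$ are defined by
$$f(X+T)=\sum_{\ell\ge0}\partial^{(\ell)}f(X)\,T^\ell .$$
Let $\nu_\alpha(f)$ be the order of vanishing of $f$ at $\alpha$, with $\nu_\alpha(0)=\infty$. Then $\nu_\alpha(\partial^{(\ell)}f)\ge\nu_\alpha(f)-\ell$. Since $(X+T)^p=X^p+T^p$, every $c\in\F_q[Z]$ satisfies
\begin{equation}\label{eq:frob}
\nu_\alpha\big(c(X^p)\big)=p\,\nu_{\alpha^p}(c),\qquad \partial^{(\ell)}\big(c(X^p)f\big)=c(X^p)\,\partial^{(\ell)}f\quad(0\le\ell<p).
\end{equation}

\begin{lemma}\label{lem:wronskian}
If the nonzero polynomials $g_1,\dots,g_d$ have degrees $\delta_1,\dots,\delta_d$ that are distinct modulo $p$, then their Wronskian $\det(\partial^{(\ell)}g_j)_{0\le\ell<d,\,1\le j\le d}$ is nonzero and has degree at most $\sum_j\delta_j$.
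\end{lemma}
\begin{proof}
The degree bound is clear. We may assume that the $g_j$ are monic. The coefficient of $X^{\sum_j\delta_j-\binom d2}$ in the Wronskian is the integer
$$\det\left(\binom{\delta_j}{\ell}\right)_{\ell,j}=\frac{\prod_{j<j'}(\delta_{j'}-\delta_j)}{\prod_{\ell<d}\ell!},$$
which is not divisible by $p$.
\end{proof}

\subsection{The NRT Metric and Hyperderivative Reed-Solomon Codes}

The NRT weight of a column of height $s$ is $s$ minus the number of zeros above its first nonzero entry, and the zero column has weight $0$. The weight $\omega_N$ of a matrix is the sum of the weights of its columns, and $d_N(A,B)=\omega_N(A-B)$.

Let $\cA=\{\alpha_1,\dots,\alpha_r\}\subseteq\F_q$, $s\ge1$, $n=rs$ and $1\le t\le n$. The HRS code of order $s$ and dimension $t$ on $\cA$ is the image of
$$EV_{\cA}:\cP(t-1)\to\Mat_{s\times r}(\F_q),\qquad f\mapsto\big(\partial^{(\ell)}f(\alpha_i)\big)_{0\le\ell<s,\,1\le i\le r}.$$
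Its minimum NRT distance is $n-t+1$~\cite{RT,Skr}, and $s=1$ gives the RS code. We do not assume $s\le p$. The definition in~\cite{GZ} also multiplies each entry by a nonzero scalar. This is an isometry, so we omit it. For a power $P$ of $p$, the points of $\cA^P=\{\alpha_1^P,\dots,\alpha_r^P\}$ are again distinct.

For a received word $\y\in\Mat_{s\times r}(\F_q)$, let $H\in\cP(n-1)$ be its Hermite interpolant, so that $EV_\cA(H)=\y$. Put
$$a_i(f,\y)=\min\{s,\nu_{\alpha_i}(f-H)\},\qquad \agr(f,\y)=\sum_{i=1}^ra_i(f,\y).$$
Thus $a_i(f,\y)$ is the length of the correct prefix in column $i$, and $\agr(f,\y)=n-d_N(EV_\cA(f),\y)$.

\begin{definition}
For a rational $0<\eps<1$ and an integer $k\ge0$, let
$$\cL_\eps(\y,k)=\{f\in\cP(k):\agr(f,\y)\ge k+\eps n\}.$$
To decode an HRS code of dimension $t$ with gap $\eps$ means to compute $\cL_\eps(\y,t-1)$ for a given $\y$, that is, to find all codewords within NRT distance $n-t+1-\eps n$ of $\y$.
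\end{definition}

Here $n$ always denotes the length of the word in question. The list is empty if $k\ge n$, so no decoder is needed in that case. A decoder for a smaller gap gives one for a larger gap by discarding outputs.

\subsection{List Decoding in Large Characteristic}

\begin{theorem}[{\cite[Theorems 1.2 and 8.1]{LGZ}}]\label{thm:LGZ}
Fix a rational $0<\eta<1$ and a positive integer $\kappa$. There are a constant $C$ and a deterministic algorithm with the following property. Given an HRS code of any order with $t\le\kappa p$ and $t\le(1-\eta)n$, and a word $\y$, it finds all $f\in\cP(t-1)$ with $\agr(f,\y)\ge t+\eta n$ in $n^C\poly(\log q)$ bit operations. There are at most $n^C$ such $f$.
\end{theorem}

\begin{corollary}\label{cor:base}
HRS codes with $t\le\kappa p$ can be decoded with gap $\eta$ in $(2n)^{C_0}\poly(\log q)$ bit operations, with list size at most $(2n)^{C_0}$, where $C_0$ depends only on $\eta$ and $\kappa$.
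\end{corollary}
\begin{proof}
If $\eta n\ge2$, then $t-1+\eta n\ge t+\eta n/2$. So either the list is empty or Theorem~\ref{thm:LGZ} applies with $\eta/2$. If $\eta n<2$, there are at most $(s+1)^r\le2^{2/\eta}$ vectors of prefix lengths. A listed polynomial has agreement at least $t$, so it is recovered from its vector by Hermite interpolation.
\end{proof}

\subsection{Saturated Spaces}

The following notion strengthens the closure under multiplication by $X^p$ used in~\cite{KRSW}.

\begin{definition}
An $\F_q$-subspace $V\subseteq\cP(t-1)$ is saturated if, for all $\alpha\in\F_q$ and $g\in\cP(t-1-p)$,
$$g\in V\iff(X-\alpha)^pg\in V.$$
Its rank is the number of residues modulo $p$ taken by the degrees of its nonzero elements.
\end{definition}

\begin{lemma}\label{lem:structure}
Let $V$ be saturated of rank $d\ge1$. For each of the $d$ residues choose an element of $V$ of least degree with that residue. Call these elements $g_1,\dots,g_d$, and put $\delta_j=\deg g_j$ and $D=\sum_j\delta_j$.
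\begin{enumerate}
\item[(1)] The $g_j$ are linearly independent over $\F_q(X^p)$. Every $g\in V$ has a unique expression $g=\sum_jc_j(X^p)g_j$ with $c_j\in\F_q[Z]$, and $p\deg c_j+\delta_j\le t-1$ for all $j$.
\item[(2)] For each $i$, the $\F_q$-span of the $g_j$ has a basis $h_{i,1},\dots,h_{i,d}$ whose orders $w_{i,j}=\nu_{\alpha_i}(h_{i,j})$ are distinct elements of $\{0,\dots,p-1\}$.
\item[(3)] $\sum_{i,j}w_{i,j}\le D+r\binom d2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The nonzero terms of a sum $\sum_jc_j(X^p)g_j$ have distinct degrees, so the degree of the sum is the largest of them. This gives the independence, the uniqueness and the degree bound. If $0\ne g\in V$, then $\deg g=\delta_j+pu$ for some $j$ and some $u\ge0$. Saturation with $\alpha=0$ gives $X^{pu}g_j\in V$. Subtracting a scalar multiple of this polynomial lowers the degree of $g$, and existence follows by induction.

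(2) Let $h$ be a nonzero $\F_q$-combination of the $g_j$, and suppose that $h=(X-\alpha_i)^pg$ for a polynomial $g$. Then $g\in V$, say $g=\sum_jc_j(X^p)g_j$. By uniqueness, all the polynomials $(Z-\alpha_i^p)c_j(Z)$ are constant. Hence they are zero, which contradicts $h\ne0$. So $\nu_{\alpha_i}(h)<p$, and Gaussian elimination on the Taylor coefficients at $\alpha_i$ gives the required basis.

(3) The Wronskian of the $g_j$ is a nonzero scalar multiple of that of $h_{i,1},\dots,h_{i,d}$. It therefore vanishes at $\alpha_i$ to order at least $\sum_jw_{i,j}-\binom d2$. Sum over $i$ and apply Lemma~\ref{lem:wronskian}.
\end{proof}

\section{The Frobenius Descent Algorithm of NRT HRS Codes}

Consider an HRS code of order $s$ and dimension $t$ on $\cA$, a received word $\y$, and a gap $\eps$. In this section we put
$$m=\lceil2/\eps\rceil,\qquad \pi=\min\{p,n\},\qquad s'=\lceil s/p\rceil,$$
and we assume that $p>m$ and $s\ge m^2$. In particular,
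\begin{equation}\label{eq:mr}
mr\le n/m\le\eps n/2.
\end{equation}
We first describe the shorter words that the algorithm decodes.

Number the positions of an $s\times r$ matrix $0,\dots,n-1$, column by column from top to bottom. For $0\le\theta<p$, mark the positions congruent to $\theta$ modulo $p$. Define $\theta_i\in\{0,\dots,p-1\}$ by $\theta_i\equiv\theta-(i-1)s\pmod p$. A prefix of length $a$ in column $i$ contains $\lceil(a-\theta_i)/p\rceil$ marked positions. Each position is marked for exactly one $\theta$, so
\begin{equation}\label{eq:hermite}
\sum_{\theta=0}^{p-1}\left\lceil\frac{a-\theta_i}{p}\right\rceil=a.
\end{equation}
The set $I_\theta=\{i:\theta_i<s\}$ of columns containing a marked position is nonempty exactly when $\theta<\pi$. Moreover,
\begin{equation}\label{eq:length}
n_\theta:=s'|I_\theta|\le2n/\pi.
\end{equation}
Indeed, $n_\theta\le\lceil n/p\rceil$ if $s\le p$, and $n_\theta=r\lceil s/p\rceil\le2n/p$ if $s>p$.

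Now let $S=f_0+V\subseteq\cP(t-1)$, where $V$ is saturated of rank $d\ge1$. With the notation of Lemma~\ref{lem:structure}, put
$$\gamma_\theta=|\{(i,j):w_{i,j}>\theta_i\}|,\qquad B_\theta=\left\lfloor\frac{p\gamma_\theta-D}{d}\right\rfloor,\qquad k_\theta=\left\lfloor\frac{B_\theta+t-1}{p}\right\rfloor.$$
The integer $B_\theta$ may be negative. Choose $b_1,\dots,b_d\in\F_q[Z]$, not all zero, with $p\deg b_j\le B_\theta+\delta_j$, such that the map
$$\lambda_\theta\Big(\sum_jc_j(X^p)g_j\Big)=\sum_jc_j(Z)b_j(Z)$$
satisfies
\begin{equation}\label{eq:conditions}
\lambda_\theta(h_{i,j})(\alpha_i^p)=0\qquad\text{whenever }w_{i,j}>\theta_i.
\end{equation}
Lemma~\ref{lem:descent} below shows that this choice is possible.

Finally, for each $1\le i\le r$ choose $f_i\in S$ with $a_i(f_i,\y)$ as large as possible. This takes at most $s$ linear systems. For $\theta<\pi$, let $\y^\theta$ be the word of order $s'$ on the points $\alpha_i^p$, $i\in I_\theta$, whose column $i$ lists the hyperderivatives of orders $0,\dots,s'-1$ of $\lambda_\theta(f_i-f_0)$ at $\alpha_i^p$. Its length is $n_\theta$.

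We call $\theta$ \emph{critical} if $\theta_i\in\{0,w_{i,1},\dots,w_{i,d}\}$ for some $i$. There are at most $r(d+1)$ critical values, and $0$ is one of them.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{end}
\KwIn{$\cA,s,t,\y,\eps$ with $p>m$ and $s\ge m^2$, and a decoder with gap $\eps/4$ for order $s'$}
\KwOut{The list $\cL_\eps(\y,t-1)$}
Put $e=\lfloor n/(m+1)\rfloor$. Find $N\in\cP(e+t-1)$ and $E_0,\dots,E_m\in\cP(e)$, not all zero, with $N\equiv\sum_{\ell=0}^mE_\ell\,\partial^{(\ell)}H$ modulo $\prod_i(X-\alpha_i)^s$\label{step:interp}\;
$S_0\leftarrow\{f\in\cP(t-1):\sum_{\ell=0}^mE_\ell\,\partial^{(\ell)}f=N\}$\;
\lIf{$S_0\ne\emptyset$}{run \textsc{Search}$(S_0)$}
Return the recorded polynomials that lie in $\cL_\eps(\y,t-1)$\;
\Proc{\textnormal{\textsc{Search}}$(S=f_0+V)$}{
\lIf{$V=0$}{record $f_0$ and return}
\For{each critical $\theta<\pi$}{
Compute $\lambda_\theta$, $k_\theta$ and $\y^\theta$, and call the decoder to obtain $\cL_{\eps/4}(\y^\theta,k_\theta)$\;
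\For{each $\varphi\in\cL_{\eps/4}(\y^\theta,k_\theta)$}{
$S'\leftarrow\{f\in S:\lambda_\theta(f-f_0)=\varphi\}$\;
\lIf{$S'\ne\emptyset$}{run \textsc{Search}$(S')$}
}}}
\caption{Frobenius Descent Algorithm of NRT HRS codes}\label{algo}
\end{algorithm}

With $m=0$, the congruence in Step~\ref{step:interp} has the form of the Welch-Berlekamp equation of~\cite{GZ}. The next example illustrates the descent on a given space $S$. Its parameters are smaller than the general analysis requires.

\begin{example}
Let $q=r=s=5$, $\cA=\{0,1,2,3,4\}$ and $t=10$. The minimum distance is $16$, so the algorithm of~\cite{GZ} corrects weight $7$. Take $f=2+X^4+X^5+X^9$ and
$$EV_\cA(f)=\begin{pmatrix}2&0&2&4&1\\0&3&1&2&0\\0&2&2&1&0\\0&3&4&3&0\\1&2&3&4&0\end{pmatrix},\qquad
\y=\begin{pmatrix}2&0&2&4&3\\0&3&1&2&1\\0&3&2&2&1\\0&4&0&4&1\\2&3&4&0&1\end{pmatrix}.$$
The correct prefixes have lengths $4,2,3,2,0$. So the error has weight $14$ and touches every column. Suppose $f$ is known to lie in $S=V=\langle1,X^4,X^5,X^9\rangle$, and take $f_0=0$. This space has rank $2$, with $g_1=1$ and $g_2=X^4$. The orders $w_{i,j}$ are $0,4$ at the point $0$ and $0,1$ at the other points. Since $s=p$, we have $\theta_i=\theta$.

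For $\theta=1$ we get $\gamma_\theta=1$, $B_\theta=0$, $k_\theta=1$ and $(b_1,b_2)=(1,0)$. The word $\y^\theta=(2,3,4,0,2)$ differs in one place from the RS codeword of $2+Z$. This leads to $S'=2+X^5+\langle X^4,X^9\rangle$, of rank $1$.

For $S'$, with $f_0=2+X^5$ and $\theta=0$, we get $\gamma_\theta=1$, $B_\theta=1$, $k_\theta=2$ and $b_1=Z$. The word $\y^\theta=(0,2,1,2,3)$ differs in one place from the RS codeword of $Z(1+Z)$. We thus recover $f=2+X^5+(1+X^5)X^4$ by correcting a single error in each of two RS codes.
\end{example}

We now prove that Algorithm~\ref{algo} is correct. The first lemma is the argument of~\cite{GW}, with the rank bound of~\cite{KRSW}.

\begin{lemma}\label{lem:interp}
Step~\ref{step:interp} has a solution, and $\cL_\eps(\y,t-1)\subseteq S_0$. If $S_0$ is nonempty, it is a coset of a saturated space of rank at most $m$.
\end{lemma}
\begin{proof}
The congruence imposes $n$ homogeneous linear conditions on at least $(m+1)(e+1)>n$ unknowns, so it has a nonzero solution. Let $f\in\cL_\eps(\y,t-1)$. The polynomial $N-\sum_\ell E_\ell\partial^{(\ell)}f$ is congruent to $\sum_\ell E_\ell\partial^{(\ell)}(H-f)$, so it vanishes at $\alpha_i$ to order at least $a_i(f,\y)-m$. By~\eqref{eq:mr}, these orders add up to at least
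$$t-1+\eps n-mr\ge t-1+\eps n/2>t-1+e.$$
The degree of this polynomial is at most $t-1+e$. Hence it is zero, and $f\in S_0$.

If $S_0\ne\emptyset$, then the $E_\ell$ are not all zero, and $S_0$ is a coset of
$$V=\Big\{g\in\cP(t-1):\sum_\ell E_\ell\partial^{(\ell)}g=0\Big\}.$$
Since $m<p$, this space is saturated by~\eqref{eq:frob}. Any $m+1$ of its elements have zero Wronskian. By Lemma~\ref{lem:wronskian}, its rank is at most $m$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $V$ be saturated of rank $d\ge1$. The map $\lambda_\theta$ exists for every $0\le\theta<p$, and the following statements hold.
\begin{enumerate}
\item[(1)] $k_\theta\ge0$ and $\lambda_\theta(V)\subseteq\cP(k_\theta)$.
\item[(2)] If $g\in V$ and $\nu_{\alpha_i}(g)\ge a$, then $\nu_{\alpha_i^p}(\lambda_\theta(g))\ge\lceil(a-\theta_i)/p\rceil$.
\item[(3)] The kernel of $\lambda_\theta$ in $V$ is saturated and has rank less than $d$.
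\item[(4)] $\sum_{\theta=0}^{p-1}k_\theta\le t-1+r(d-1)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The system~\eqref{eq:conditions} consists of $\gamma_\theta$ homogeneous linear equations in the coefficients of $b_1,\dots,b_d$. The number of these coefficients is
$$\sum_{j=1}^d\max\left\{0,\left\lfloor\frac{B_\theta+\delta_j}{p}\right\rfloor+1\right\}\ge\sum_{j=1}^d\frac{B_\theta+\delta_j+1}{p}=\frac{d(B_\theta+1)+D}{p}>\gamma_\theta.$$
So a nonzero solution exists.

(1) For $g=\sum_jc_j(X^p)g_j\in V$, Lemma~\ref{lem:structure}(1) gives
$$p\deg(c_jb_j)\le(t-1-\delta_j)+(B_\theta+\delta_j)=B_\theta+t-1.$$
Hence $\deg\lambda_\theta(g)\le k_\theta$. Some $\lambda_\theta(g_j)=b_j$ is nonzero, so $k_\theta\ge0$.

(2) The $h_{i,j}$ differ from the $g_j$ by an invertible matrix over $\F_q$. So we can write $g=\sum_jc_j(X^p)h_{i,j}$ with $c_j\in\F_q[Z]$, and then $\lambda_\theta(g)=\sum_jc_j\lambda_\theta(h_{i,j})$. Put $u_j=\nu_{\alpha_i^p}(c_j)$. By~\eqref{eq:frob}, the nonzero terms of $g$ have orders $pu_j+w_{i,j}$ at $\alpha_i$. These are distinct modulo $p$, so $\nu_{\alpha_i}(g)$ is their minimum. Thus $pu_j+w_{i,j}\ge a$ for every $j$.

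Let $v_j$ be the order of $c_j\lambda_\theta(h_{i,j})$ at $\alpha_i^p$. If $w_{i,j}\le\theta_i$, we use $v_j\ge u_j$. If $w_{i,j}>\theta_i$, then $v_j\ge u_j+1$ by~\eqref{eq:conditions}, and $w_{i,j}<p$. In both cases
$$pv_j+\theta_i\ge pu_j+w_{i,j}\ge a,$$
which proves (2).

(3) If $g\in V\cap\cP(t-1-p)$, then $\lambda_\theta((X-\alpha)^pg)=(Z-\alpha^p)\lambda_\theta(g)$. Since $V$ is saturated, so is the kernel. Identify $Z$ with $X^p$. Then $\lambda_\theta$ extends to a nonzero linear functional on the $d$-dimensional $\F_q(X^p)$-span of $V$. So the kernel does not contain $d$ elements that are independent over $\F_q(X^p)$. By Lemma~\ref{lem:structure}(1), its rank is less than $d$.

(4) As $\theta$ runs through $\{0,\dots,p-1\}$, so does $\theta_i$. Hence $w_{i,j}>\theta_i$ holds for exactly $w_{i,j}$ values of $\theta$, and $\sum_\theta\gamma_\theta=\sum_{i,j}w_{i,j}$. By Lemma~\ref{lem:structure}(3),
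\[
\sum_\theta k_\theta\le t-1+\frac1p\sum_\theta\frac{p\gamma_\theta-D}{d}=t-1+\frac{\sum_{i,j}w_{i,j}-D}{d}\le t-1+\frac{r(d-1)}2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:good}
Let $S=f_0+V\subseteq\cP(t-1)$, where $V$ is saturated of rank $1\le d\le m$, and let $f\in S\cap\cL_\eps(\y,t-1)$. Then
$$\lambda_\theta(f-f_0)\in\cL_{\eps/4}(\y^\theta,k_\theta)$$
for at least $\eps\pi/8$ values $\theta<\pi$, and at least one of these values is critical.
\end{lemma}
\begin{proof}
Write $a_i=a_i(f,\y)$, and put
$$A_\theta=\sum_{i=1}^r\left\lceil\frac{a_i-\theta_i}{p}\right\rceil,\qquad\sigma_\theta=A_\theta-k_\theta.$$
Each summand of $A_\theta$ lies between $0$ and $s'$, and it is zero if $i\notin I_\theta$. The choice of $f_i$ gives $a_i(f_i,\y)\ge a_i$, so $\nu_{\alpha_i}(f-f_i)\ge a_i$. Applying Lemma~\ref{lem:descent}(2) to $f-f_i\in V$, we obtain
\begin{equation}\label{eq:agree}
A_\theta\le\agr\big(\lambda_\theta(f-f_0),\y^\theta\big)\le n_\theta\qquad(\theta<\pi).
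\end{equation}
For $\theta\ge\pi$ we have $A_\theta=0$, so $\sigma_\theta\le0$. By~\eqref{eq:hermite}, Lemma~\ref{lem:descent}(4) and~\eqref{eq:mr},
$$\sum_{\theta<\pi}\sigma_\theta\ge\sum_{\theta<p}\sigma_\theta\ge\agr(f,\y)-(t-1)-\frac{mr}2\ge\frac{3\eps n}4.$$

Call $\theta<\pi$ good if $\sigma_\theta\ge\eps n/(2\pi)$. A good $\theta$ has $\sigma_\theta\ge\eps n_\theta/4$ by~\eqref{eq:length}. So~\eqref{eq:agree} and Lemma~\ref{lem:descent}(1) put $\lambda_\theta(f-f_0)$ in $\cL_{\eps/4}(\y^\theta,k_\theta)$. The values that are not good contribute at most $\eps n/2$ to the sum above, and each good value contributes at most $2n/\pi$. Hence at least $\eps\pi/8$ values are good.

Let $\theta$ be the least good value, and suppose that it is not critical. Then $\theta\ge1$, and passing to $\theta-1$ lowers every $\theta_i$ by one without changing any of the conditions $w_{i,j}>\theta_i$. Thus $k_{\theta-1}=k_\theta$ and $A_{\theta-1}\ge A_\theta$. So $\theta-1$ is good, which is a contradiction.
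\end{proof}

By Lemma~\ref{lem:descent}(3), each recursive call receives a coset of a saturated space of smaller rank. By Lemma~\ref{lem:good}, every element of $S\cap\cL_\eps(\y,t-1)$ is passed to one of these calls. Induction on the rank and Lemma~\ref{lem:interp} show that Algorithm~\ref{algo} returns exactly $\cL_\eps(\y,t-1)$.

It remains to bound the list size and the running time. Let $L\ge1$ bound the sizes of all lists $\cL_{\eps/4}(\y^\theta,k_\theta)$. Let $\Lambda_d$ be the largest size of $S\cap\cL_\eps(\y,t-1)$ over cosets $S$ of saturated spaces of rank at most $d$, so that $\Lambda_0\le1$. For a coset of rank between $1$ and $d\le m$, count the pairs $(f,\theta)$ in Lemma~\ref{lem:good}. Each $f$ occurs at least $\eps\pi/8$ times, and each of the $\pi$ values of $\theta$ occurs at most $L\Lambda_{d-1}$ times. Hence $\Lambda_d\le(8L/\eps)\Lambda_{d-1}$.

The recursion has depth at most $m$, and each node has at most $r(m+1)L$ children. Since $\gamma_\theta\le rd$, the polynomials $b_j$ have degree at most $r+t$. So, apart from the decoder calls, the work per child is linear algebra of size $n^{O(1)}$. We have proved the following theorem.

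\begin{theorem}\label{thm:descent}
Let $m=\lceil2/\eps\rceil$, $p>m$ and $s\ge m^2$. Suppose that all HRS codes of order $\lceil s/p\rceil$ and length at most $2\max\{1,n/p\}$ on subsets of $\cA^p$ have list size at most $L\ge1$ at gap $\eps/4$. Then, for all $t$ and $\y$,
$$|\cL_\eps(\y,t-1)|\le(8L/\eps)^m.$$
Algorithm~\ref{algo} computes this list with $(2rL)^{O_\eps(1)}$ calls to a decoder for those codes and $(2rL)^{O_\eps(1)}(s\log q)^{O(1)}$ further bit operations. If $s\le p$, those codes are ordinary RS codes.
\end{theorem}

\section{The List Decoding of NRT HRS Codes of Arbitrary Order}

Iterating Theorem~\ref{thm:descent} would multiply the exponent by about $m$ for each factor $p$ in $s$. To avoid this, we first bring $s$ below a constant multiple of $p$ in one step. The tree argument in the next proof adapts the treatment of interleaved codes by Gopalan, Guruswami and Raghavendra~\cite{GGR}.

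\begin{lemma}\label{lem:split}
Let $P\ge1$ be a power of $p$ with $P\le\eps s/2$. Suppose that all HRS codes of order $\tilde s=\lfloor s/P\rfloor$ on $\cA^P$ have list size at most $L\ge1$ at gap $\eps/2$. Then $|\cL_\eps(\y,t-1)|\le L^{2/\eps}$. This list can be computed with $P$ calls to a decoder for those codes and $L^{1+2/\eps}(n\log q)^{O(1)}$ further bit operations.
\end{lemma}
\begin{proof}
Put $\tilde n=r\tilde s$ and $k=\lfloor(t-1)/P\rfloor$. For $f\in\cP(t-1)$, write
$$f=\sum_{u=0}^{P-1}X^uF_u(X^P),\qquad H=\sum_{u=0}^{P-1}X^uH_u(X^P),$$
where $F_u\in\cP(k)$. Let $\y_u$ be the word of order $\tilde s$ obtained by evaluating $H_u$ on $\cA^P$. Since $(X-\alpha_i)^P=X^P-\alpha_i^P$, the power $(X-\alpha_i)^{Pb}$ divides $f-H$ if and only if $(Z-\alpha_i^P)^b$ divides every $F_u-H_u$. So every $f\in\cL_\eps(\y,t-1)$ satisfies
\begin{equation}\label{eq:joint}
\sum_i\min_ua_i(F_u,\y_u)=\sum_i\left\lfloor\frac{a_i(f,\y)}P\right\rfloor\ge\frac{t-1+\eps n-rP}{P}\ge k+\frac{\eps\tilde n}2.
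\end{equation}

To a tuple $(\varphi_0,\dots,\varphi_{v-1})\in\cP(k)^v$ with $1\le v\le P$, attach the vector $\beta$ given by $\beta_i=\min_{u<v}a_i(\varphi_u,\y_u)$. Call the tuple admissible if $|\beta|:=\sum_i\beta_i\ge k+\eps\tilde n/2$. Admissible tuples form a tree under extension. Its root is the empty tuple, to which we attach $\beta_i=\tilde s$. A child of a tuple of length $v$ is obtained by appending an element of $\cL_{\eps/2}(\y_v,k)$, so each node has at most $L$ children.

Suppose that a node with vector $\beta$ has two distinct children, with vectors $\beta'$ and $\beta''$. The difference of their last entries is a nonzero element of $\cP(k)$ that vanishes at $\alpha_i^P$ to order at least $\min\{\beta_i',\beta_i''\}\ge\beta_i'+\beta_i''-\beta_i$. Therefore
$$|\beta'|\le|\beta|+k-|\beta''|\le|\beta|-\eps\tilde n/2.$$
Now $|\beta|$ starts at $\tilde n$ and never increases. So a path from the root passes through at most $2/\eps$ nodes with more than one child, and each level has at most $L^{2/\eps}$ nodes.

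We build the tree level by level from the $P$ lists. By~\eqref{eq:joint}, every $f\in\cL_\eps(\y,t-1)$ appears at level $P$. It remains to assemble the polynomials at that level and to test their degree and agreement.
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $M=\lceil4/\eps\rceil$, let $\F_q$ be any finite field, and let $\cA\subseteq\F_q$ have $r$ points. Suppose that all HRS codes of order at most $M^3$ on subsets of the sets $\cA^{p^j}$, $j\ge0$, have list size at most $L\ge1$ at gap $\eps/8$. Then every HRS code on $\cA$, of any order $s$ and any dimension, has list size at most $(16L/\eps)^{M^2}$ at gap $\eps$. It can be decoded deterministically with $s(2rL)^{O_\eps(1)}$ calls to a decoder for those codes and $(2rL)^{O_\eps(1)}(s\log q)^{O(1)}$ further bit operations.
\end{theorem}
\begin{proof}
If $s<M^2$, a single call suffices. Otherwise let $P\ge1$ be the largest power of $p$ with $PM^2\le s$. Then $P\le\eps s/2$, and Lemma~\ref{lem:split} reduces the problem to $P$ problems with gap $\eps/2$ and order $\tilde s$, where
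$$M^2\le\tilde s<pM^2.$$
If $p\le M$, then $\tilde s<M^3$ and we call the decoder directly. If $p>M$, we apply Theorem~\ref{thm:descent} with gap $\eps/2$, for which $m=M$. Its calls have gap $\eps/8$ and order $\lceil\tilde s/p\rceil\le M^2$. In both cases the codes of order $\tilde s$ have list size at most $(16L/\eps)^M$ at gap $\eps/2$. Since $2/\eps\le M$, the stated bounds follow.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Fix a rational $0<\eps<1$ and a positive integer $\kappa$. There are a constant $C=C(\eps,\kappa)$ and a deterministic algorithm with the following property. Consider an HRS code over $\F_q$ with $r$ evaluation points, order $s$, length $n=rs$ and dimension $t$, and suppose that
\begin{enumerate}
\item[(a)] $r\le\kappa p$, or
\item[(b)] $s\ge\lceil4/\eps\rceil^2$ and $n\le\kappa p^2$.
\end{enumerate}
Given any $\y\in\Mat_{s\times r}(\F_q)$, the algorithm outputs exactly the $f\in\cP(t-1)$ with
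$$d_N(EV_\cA(f),\y)\le n-t+1-\eps n.$$
There are at most $(2r)^C$ of them. The algorithm uses $(2r)^Cs^{O(1)}\poly(\log q)$ bit operations, where the exponent of $s$ is an absolute constant. Condition (a) holds with $\kappa=1$ for every HRS code over a prime field.
\end{theorem}
\begin{proof}
Follow the proof of Theorem~\ref{thm:reduction}. Every code for which that proof needs a decoder or a list size bound has length at most $M^3r$. We claim that its length, and hence its dimension, is also at most $M^3\kappa p$. In case (a) this is immediate. In case (b) we have $s\ge M^2$. If $p\le M$, the length is at most $n\le\kappa Mp$. If $p>M$, the code comes from Theorem~\ref{thm:descent}, so its length is at most $2\max\{1,n/p\}\le2\kappa p$. This proves the claim.

Corollary~\ref{cor:base}, with gap $\eps/8$ and with $M^3\kappa$ in place of $\kappa$, therefore applies to all these codes. It gives $L=(2M^3r)^{C_0}$ and answers each call in $L\poly(\log q)$ bit operations. Substituting these bounds proves the theorem.
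\end{proof}

A word with $b$ wrong columns has NRT distance at most $bs$ from the codeword. So Theorem~\ref{thm:main} also list decodes univariate multiplicity codes over prime fields, of any order, from a fraction $1-t/n-\eps$ of wrong columns.

We finish with a reduction in the other direction, which shows the limits of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:lift}
Let $P\le s$ be a power of $p$, and let $0\le k<r$. Let $\boldsymbol z=(z_1,\dots,z_r)$ be a word of order $1$ on $\cA^P$, and let $\y$ be the word of order $s$ on $\cA$ with first row $\boldsymbol z$ and all other rows zero. Then $\varphi\mapsto\varphi(X^P)$ maps $\cL_\eta(\boldsymbol z,k)$ injectively into $\cL_{\eta P/s}(\y,Pk)$.
\end{lemma}
\begin{proof}
If $\varphi(\alpha_i^P)=z_i$, then $(X-\alpha_i)^P$ divides $\varphi(X^P)-z_i$. So every $\varphi\in\cL_\eta(\boldsymbol z,k)$ satisfies $\agr(\varphi(X^P),\y)\ge P(k+\eta r)=Pk+(\eta P/s)n$.
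\end{proof}

For $s=P=p$, an HRS decoder thus gives an RS decoder with the same gap. Theorem~\ref{thm:descent} gives the converse for $p\ge\lceil2/\eps\rceil^2$, at the cost of a factor $4$ in the gap. The lemma also transfers the lower bounds of Alrabiah, Goyal and Guruswami~\cite{AGG}. For fixed $s$, superpolynomial lists were already noted in~\cite[Proposition 8.5]{LGZ}.

\begin{corollary}\label{cor:lower}
\begin{enumerate}
\item[(1)] Fix a prime $p$, and let $r=q=p^{4h}$ with $h$ large. For every $s\ge1$, some HRS code of order $s$ on $\F_q$ has list size $r^{\Omega_p(\log r)}$ at gap $1/(3p^2)$.
\item[(2)] For infinitely many primes $p$ and every power $s$ of $p$, some HRS code of order $s$ with $r=q=p$ has list size at least $r$ at gap $1/6$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) By~\cite[Theorem 1.1]{AGG}, the full-length RS code of dimension $r/p^2$ has $r^{\Omega_p(\log r)}$ codewords that agree with one word in $(1/p-o(1))r$ places. For large $h$ they lie in its list at gap $1/(3p)$. Apply Lemma~\ref{lem:lift} with the largest power $P\le s$ of $p$, which satisfies $P/s>1/p$.

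(2) By~\cite[Corollary 1.3]{AGG}, for infinitely many $p$ the full-length RS code over $\F_p$ of dimension $(p+1)/3$ has at least $p$ codewords that agree with one word in $(p-1)/2$ places. They lie in its list at gap $1/6$. Apply Lemma~\ref{lem:lift} with $P=s$.
\end{proof}

\section{Conclusion}

We have shown that, over every finite field, list decoding NRT HRS codes at a fixed gap from the Singleton bound reduces to the case of bounded order. Together with the decoder of~\cite{LGZ}, this gives a deterministic polynomial-time algorithm for all HRS codes with $r=O(p)$, and so for all HRS codes over prime fields. The exponent of $r$ is large, mainly because of the decoder for bounded order, and an improvement of that decoder would carry over to all orders. We have not determined how fast $r$ may grow with $p$. For $s=p$, Theorem~\ref{thm:descent} and Lemma~\ref{lem:lift} show that this is the same question as for ordinary RS codes.

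\end{document}
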